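\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bG}{\mathbf{G}}

\title{\textbf{Minimax posterior contraction with normal-compound gamma priors for signals of any size}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contraction theorems for polynomial-tailed shrinkage priors in high-dimensional regression usually bound the size of the true coefficients. They also require well-conditioned submodels much larger than the true model size $s$. In this paper, both requirements are removed for the normal-compound gamma (NCG) prior with at least two layers. The posterior is shown to contract uniformly over all $s$-sparse vectors, however large, for every normalized design whose smallest sparse eigenvalue of order $2s$ is bounded away from zero. With a hyperprior on the first shape parameter, the rate is the minimax rate $\sqrt{s\log(ep/s)/n}$. The sparsity, the error variance and the eigenvalue bound need not be known. Finally, it is shown that the factor two in the order $2s$ cannot be lowered, even for prediction, and that the result fails for the prior with a single layer.
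\end{abstract}

\section{Introduction}
Consider the normal linear model
\begin{equation}\label{model}
y=X\beta+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_n),
\end{equation}
where $X=(X_1,\dots,X_p)$ is a fixed $n\times p$ design and $p$ may be much larger than $n$. The true parameters are $\beta_0$ and $\sigma_0$, and $\beta_0$ has at most $s$ nonzero entries. Such vectors are identifiable exactly when every $2s$ columns of $X$ are linearly independent. If $\|X_j\|^2\le n$ for all $j$, no estimator has a worst-case $\ell_2$ error of smaller order than $\sigma_0\sqrt{s\log(p/s)/n}$ \citep{CD}.

Scale mixtures of normals with polynomial tails, such as the horseshoe \citep{CPS}, are meant to leave large signals unshrunk. For normal means, their guarantees are indeed uniform in the signal \citep{PKV}. Less is known in regression. \citet{SL} obtained the rate $\sqrt{s\log p/n}$ when $\log\|\beta_0\|_\infty=O(\log p)$ and a sparse eigenvalue of order much larger than $s$ is bounded below. Their theorem was applied to the beta prime prior by \citet{BG} and to the normal-compound gamma (NCG) prior by \citet{AM}. Restrictions on the size of $\beta_0$ also appear in the spike-and-slab results with unknown variance of \citet{JS} and \citet{Jeong}. The sharp minimax results of \citet{Song} and \citet{Wak} concern orthogonal designs.

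Bounds that are uniform in the signal are known for priors with point masses. \citet{CSV} use Laplace slabs, a known variance and a compatibility condition. \citet{GVZ} use slabs built from the design and obtain the minimax prediction rate for every $X$. Their estimation bound involves a sparse eigenvalue of order $(2+\delta)s$, and their prior is tuned to $\delta$ and to a bound on the noise level.

In this paper, we show that the NCG posterior contracts at the minimax rate with no bound on the signal and with an eigenvalue condition of order exactly $2s$. The usual prior mass argument cannot give this, because the prior mass near $\beta_0$ tends to zero as $\beta_0$ grows. We show instead that the prior mass of all vectors that fit the data tends to zero equally fast. A similar cancellation is used for Laplace slabs by \citet{CSV}. For polynomial tails it rests on a null space inequality, related to those for concave penalties in \citet{FL} and \citet{ZZ}. To reach the order $2s$, we count the ill-conditioned submodels and show that there are too few of them to receive posterior mass. The count is modelled on the Singleton bound of coding theory; see \citet{AGNR} for other list-size bounds in sparse approximation.

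In Section 2 we bound the NCG density, and in Section 3 we specify its first shape parameter. Section 4 contains the contraction theorem and its converse, and Section 5 concludes. The proofs are in the Appendix.

\section{Scale Mixture of Compound Gamma Distribution}
Let $\mathcal G(c,d)$ be the gamma law with shape $c$ and rate $d$. The NCG prior with $N$ layers is given, independently over $j$, by
\begin{equation}\label{prior}
\beta_j\mid\sigma^2,z_{1j}\sim\mathcal N(0,\sigma^2z_{1j}),\qquad
z_{kj}\mid z_{k+1,j}\sim\mathcal G(c_k,z_{k+1,j})\quad(1\le k\le N),
\end{equation}
with $z_{N+1,j}=\phi>0$. Either $\sigma=\sigma_0$ is known, or $\sigma^2$ has the inverse gamma prior $\mathcal{IG}(c_0,d_0)$ with $c_0,d_0>0$. We write $a=c_1$ and drop the index $j$.

Let $Z_0\sim\mathcal N(0,1)$ and $Z_k\sim\mathcal G(c_k,1)$ be independent. We may take $z_k=Z_k/z_{k+1}$, which gives the product representation of \citet{AM}. The standardized coefficient $\sqrt n\beta_j/\sigma$ then has the law of
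\[
\vartheta=\sqrt{Z_1}\,Y,\qquad Y=Z_0\sqrt{n/z_2}.
\]
Denote the density of $\vartheta$ by $g_a$, and put
\[
H(x)=\Prob(|Y|>x),\qquad
G(x)=\frac{H(|x|\vee1)}{(|x|\vee1)H(1)},\qquad
b=\frac{1+\E\log_+|Y|}{H(1)}.
\]
None of $H$, $G$ and $b$ depends on $a$. The next result says that $a$ acts as an inclusion probability and $G$ as a slab.

\begin{proposition}\label{prop}
Let $N\ge2$ and $\kappa=2c_2+1$. There is a number $B=C(c_2)\,b\ge1$ such that the following hold for all $0<a\le1$.
\begin{enumerate}[label=(\arabic*)]
\item $G$ is even, $G=1$ on $[0,1]$, $xG(x)$ is nonincreasing on $[1,\infty)$, and $G(vx)\ge v^{-\kappa}G(x)$ for all $x$ and all $v\ge1$.
\item $g_a(x)\le BaG(x)$ for $|x|\ge1$, and $\E(|\vartheta|\wedge1)\le Ba$.
\item $g_a(x)\ge B^{-1}ae^{-Ba}G(x)$ for all $x$.
\end{enumerate}
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

The hyperparameters $N,c_3,\dots,c_N,\phi$ enter our contraction theorem only through $b$. Suppose that $N$ and $c_2,\dots,c_N$ are fixed. Then $Y^2$ is $n\phi^{(-1)^N}$ times a variable with a fixed law, so
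\begin{equation}\label{bsize}
b=O(1)\ \text{ if }\phi^{(-1)^N}=1/n,\qquad b=O(\log n)\ \text{ if $\phi$ is fixed}.
\end{equation}
The depth may also grow. If $N$ is even, $\phi=1/n$ and $c_3,\dots,c_N$ share a fixed value, then $\log(nz_3)$ is symmetric with variance $O(N)$, and so $b=O(\sqrt N)$.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\|h\|_0$ is the number of nonzero entries of $h$. The vector $h_J$ equals $h$ on $J$ and zero elsewhere. We write $\Pi$ for the prior and $\E_0$ for expectation under $(\beta_0,\sigma_0)$.

\section{Posterior Inference and the Shape Parameter}
Fix $u\in(0,1]$ and let $1+u\le A\le1+1/u$. We consider two choices of $a$, each with a complexity function $\psi$, where $\psi(0)=0$.
\begin{enumerate}[leftmargin=1.4cm,label=(P\arabic*):]
\item $a=p^{-A}$, and $\psi(k)=k\log(ep)$.
\item $a=\omega^A$ with $\omega\sim\mathrm{Beta}(1,p)$ independent of $\sigma$, and $\psi(k)=k\log(ep/k)$.
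\end{enumerate}
The hyperprior in (P2) is the one that \citet{Song} placed on a global scale for normal means. It adds one scalar step to a Gibbs sampler for \eqref{prior}, with full conditional
\[
\pi(\omega\mid\text{rest})\propto(1-\omega)^{p-1}\,\Gamma(\omega^A)^{-p}\prod_{j=1}^p(z_{1j}z_{2j})^{\omega^A}.
\]
Neither choice involves $s$, $\beta_0$ or the entries of $X$. In both cases we put
\[
L=\psi(s)/s,\qquad \epsilon_n=\sqrt{sL/n}.
\]

\section{Model Consistency}
Theorem 1 of \citet{AM} gives the $\ell_2$ rate $\sqrt{s\log p/n}$ and the corresponding $\ell_1$ rate for a known variance. It assumes (A1) bounded covariates, (A2) $p\gg n$, (A3) a lower bound on a sparse eigenvalue of order $\hat p$ with $\hat p/s\to\infty$, (A4) $s\log p=o(n)$, and (A5) a bound $E_n$ on the coefficients. Its conditions on the prior are verified there for $\log E_n=O(\log p)$, $c_2>1$ and $c_1=O(s\log p/(np^{3+u}))$. We assume only the following.
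\begin{enumerate}[leftmargin=1.4cm,label=(C\arabic*):]
\item $\|X_j\|^2\le n$ for all $j$.
\item $1\le s\le p/2$, and $\lambda_{\min}(X_\xi^TX_\xi)\ge n\lambda_0$ whenever $|\xi|\le2s$, where $0<\lambda_0\le1$.
\item $L\ge K_0(1+\log b)$ for a sufficiently large constant $K_0$.
\end{enumerate}
For the first choice of $\phi$ in \eqref{bsize}, (C3) holds as soon as $p/s$ exceeds a constant. We treat four losses together by setting
\[
\mathcal L(\beta,\sigma)=\|\beta-\beta_0\|+\frac{\|\beta-\beta_0\|_1}{\sqrt s}+\frac{\|X(\beta-\beta_0)\|}{\sqrt n}+|\sigma-\sigma_0|.
\]

\begin{theorem}\label{main}
Consider the prior \eqref{prior} with $N\ge2$ and with (P1) or (P2). If (P1) is used and the variance is unknown, suppose also that $s\log(ep)\le n$. There are constants $K_0$ and $M$ such that, under (C1)--(C3),
\begin{equation}\label{claim}
\sup_{\|\beta_0\|_0\le s}\E_0\,\Pi\big(\mathcal L(\beta,\sigma)>M\sigma_0\epsilon_n\mid y\big)\le\exp(-u\lambda_0n\epsilon_n^2/8).
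\end{equation}
The constants depend only on $\lambda_0,u,c_2$ and, if the variance is unknown, on $c_0$ and $d_0/\sigma_0^2$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Markov's inequality turns \eqref{claim} into the exponential probability bounds stated by \citet{AM}. Case (P1) covers their prior, with $c_1$ polynomially small and the other hyperparameters fixed, because (C3) then follows from \eqref{bsize} and $p\ge n\to\infty$. For that same prior, therefore, (A5) is unnecessary and (A3) is needed only at order $2s$. Moreover, any $c_2>0$ is allowed, and $c_1$ may be as large as $p^{-1-u}$. Case (P2), with the first choice of $\phi$ in \eqref{bsize}, gives the minimax rate adaptively and needs neither (A2) nor (A4).

The proof uses the prior density only through its symmetry and Proposition \ref{prop}. If $\vartheta$ has the horseshoe law with scale $a=p^{-A}$, its density is within constant factors of $a^{-1}\log(1+a^2/x^2)$ \citep[Theorem 1]{CPS}. Properties (1)--(3) then hold with $G(x)=1\wedge x^{-2}$, $\kappa=2$ and $B=C\log(e/a)$. Thus case (P1) also holds, for large $p$, for the horseshoe with global scale $\sigma p^{-A}/\sqrt n$.

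The next theorem shows that the order in (C2) and the condition $N\ge2$ are both needed.

\begin{theorem}\label{sharp}
Let $\sigma=1$ be known, $s\ge2$ and $n=p\ge3s$, and use (P1) or (P2).
\begin{enumerate}[label=(\arabic*)]
\item Let $N\ge2$. For every $D\ge1$ there are a design satisfying (C1) and
\[
\lambda_{\min}(X_\xi^TX_\xi)\ge n\Big(1-\frac{|\xi|}{2s-1}\Big)\quad\text{for all }\xi,
\]
and an $s$-sparse $\beta_0$, such that $\E_0\Pi(\|X(\beta-\beta_0)\|\le D\mid y)\le1/D$.
\item Let $N=1$. There is a design satisfying (C1) and (C2) with $\lambda_0=1/11$ such that, for every $D$,
\[
\inf_{\|\beta_0\|_0\le s}\E_0\Pi(\|\beta-\beta_0\|\le D\mid y)=0.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

For $0<\delta<1$ and $s\ge2/\delta$, the designs in part (1) have sparse eigenvalue of order $(2-\delta)s$ at least $n\delta/4$. So if the factor 2 in (C2) is replaced by any smaller constant, no uniform bound holds, even for prediction. The design in part (2) has compatibility number zero on the true support. Hence Theorem \ref{main} covers designs that a compatibility condition excludes.

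\section{Concluding Remarks}
We have shown that two gamma layers are necessary and sufficient for the NCG posterior to contract uniformly over all sparse signals under an eigenvalue condition of order $2s$. A hyperprior on the first shape gives the minimax rate without knowledge of the sparsity or the variance. We have not optimized the dependence of $M$ and $K_0$ on $\lambda_0$. The results do not cover the variational approximation or the EM estimates of the shapes proposed by \citet{AM}.

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{prop}]
A change of variable gives $\Prob(Z_2<tx)\ge t^{c_2}\Prob(Z_2<x)$ for $0<t\le1$. Since $Y^2=nz_3Z_0^2/Z_2$, it follows that $H(vx)\ge v^{-2c_2}H(x)$ for $v\ge1$. This and the monotonicity of $H$ prove (1).

For $x>0$ put $U=x^2/Y^2$. Conditioning on $Y$ gives
\[
g_a(x)=\frac{\E(U^ae^{-U})}{x\,\Gamma(a)},\qquad\text{where }a\le\frac1{\Gamma(a)}\le2a.
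\]
We have $U^ae^{-U}\le e^{-U/2}$. If $V$ is an independent standard exponential variable, then
\[
\E e^{-U/2}=\E H\big(x/\sqrt{2V}\big)\le H(x)\,\E\{1\vee(2V)^{c_2}\}.
\]
Thus $g_a(x)\le C(c_2)aH(x)/x$. Since $\int_0^\infty(1\wedge x^{-1})H(x)\,dx\le1+\E\log_+|Y|$, this proves (2).

The variable $\log|Y|$ is a constant plus a sum of independent variables with log-concave densities. Its survival function is therefore log-concave \citep{Pre}, so $H(xv)/H(x)\le H(v)/H(1)$ for $x,v\ge1$. Integrating against $dv/v$ gives $\E\{\log(|Y|/x)\mid|Y|>x\}\le b$. By Jensen's inequality, for $x\ge1$,
\[
\E(U^ae^{-U})\ge e^{-1}H(x)\,\E(U^a\mid U<1)\ge e^{-1-2ab}H(x).
\]
As $H(1)\ge1/b$, this proves (3) for $|x|\ge1$. The case $|x|<1$ follows because $g_a$ decreases in $|x|$.
\end{proof}

\subsection*{Proof of Theorem \ref{main}}
We write $\lambda=\lambda_0$. Constants $C,C_1,\dots$ depend only on the quantities listed in the theorem, and not on $K_0$. Put $\ell=\sqrt L+\log B$. By (C3), both $\ell/L$ and $1/L$ can be made as small as we wish by increasing $K_0$. Set
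\[
W=X/\sqrt n,\quad\theta=\sqrt n\beta/\sigma_0,\quad\theta_0=\sqrt n\beta_0/\sigma_0,\quad\rho=\sigma/\sigma_0,\quad\bar\rho=\rho\vee1.
\]
Given $(a,\rho)$, the $\theta_i$ are a priori independent copies of $\rho\vartheta$. Fix a set $S$ of exactly $s$ indices that contains the support of $\theta_0$, and write $\bG(\gamma)=\prod_{i\in S}G(\gamma_i)$. The signal will enter only through $\bG(\theta_0)$, which cancels in Lemma \ref{master}.

We begin with some elementary facts. On $\{0,\dots,p\}$ the function $\psi$ is nondecreasing, $\psi(k)\ge k$ and $\binom pk\le e^{\psi(k)}$. Also $\psi(p)\le se^{2L}$ and
\begin{gather}
kL-k\log(k/s)\le\psi(k)\le kL\qquad(s\le k\le p),\label{psi}\\
\sum_{i\le x}\binom pi\le(ep/x)^x\le e^{xL+s}\qquad(0<x\le p).\label{binom}
\end{gather}
Both priors on $a$ satisfy
\begin{equation}\label{hyper}
\E a^k\le e^{Ck-A\psi(k)},\qquad\Pi\big(e^{-AL}\le a\le(2e)^Ae^{-AL}\big)\ge4^{-s}/2.
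\end{equation}
This is immediate for (P1). For (P2), $\Pi(\omega>x)=(1-x)^p\le e^{-px}$ gives $\E\omega^m\le\Gamma(m+1)p^{-m}\le(m/p)^m$ for $m\ge1$. Further, $\Pi(s/p\le\omega\le2s/p)\ge t(1-t)$ with $t=(1-s/p)^p\in[4^{-s},e^{-1}]$.

Finally, for real $x,h$ and $t\ge0$,
\begin{equation}\label{key}
G(x+h)\,G(t)\le\Big(1+\frac{|h|}{t\vee1}\Big)^{\kappa}G(x).
\end{equation}
Indeed, let $m=\max(|x+h|,t,1)$. The left side is at most $G(m)$, and $|x|\le m\{1+|h|/(t\vee1)\}$. Now apply Proposition \ref{prop}(1).

The first two lemmas concern the design. Part (b) below uses Maurey's sampling argument, as in the transfer principle of \citet{Oli}. Part (c) is the standard packing bound of compressed sensing.

\begin{lemma}\label{design}
\begin{enumerate}[label=(\alph*)]
\item If $\|h\|_0\le(2+\lambda)s$, then $\|Wh\|^2\ge\lambda\|h\|^2/2$.
\item Suppose that $h$ has at most $k$ nonzero entries outside $S$, and let $t$ be the $s$th largest of the numbers $|h_i|$, $i\notin S$. Then $\lambda\|h\|^2\le2\|Wh\|^2+2k^2t^2/(\lambda s)$.
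\item $s\log(ep/s)\le Cn$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We may assume that $m=\|h\|_0>2s$. Let $J$ be a uniformly random subset of size $2s$ of the support of $h$, and put $\alpha=(2s-1)/(m-1)$. By (C1) and (C2),
\[
\lambda\frac{2s}m\|h\|^2\le\E\|Wh_J\|^2\le\frac{2s}m\big\{\alpha\|Wh\|^2+(1-\alpha)\|h\|^2\big\}.
\]
The claim follows because $1-\alpha=(m-2s)/(m-1)\le\lambda/2$.

(b) Let $J$ consist of $S$ and the indices of the $s-1$ largest $|h_i|$ outside $S$. Then $\mu=\|h_{J^c}\|_1\le kt$, and we may assume that $\mu>0$. Draw $d=\lfloor\lambda s\rfloor+1$ independent vectors, each equal to $\mu\,\mathrm{sign}(h_i)e_i$ with probability $|h_i|/\mu$ for $i\notin J$. Let $h'$ be $h_J$ plus their average. Then $\E h'=h$ and $\|h'\|_0\le(2+\lambda)s$. By (a),
\[
\tfrac\lambda2\|h\|^2\le\tfrac\lambda2\E\|h'\|^2\le\E\|Wh'\|^2\le\|Wh\|^2+\mu^2/d.
\]

(c) Averaging over signs shows that every set of $s$ indices is the support of some $v\in\{0,\pm1\}^p$ with $\|Wv\|^2\le s$. Choose one such vector for each set. By \eqref{binom}, at most $2^s(2ep/s)^{s/2}$ of the sets have at most $s/2$ elements outside a given one. Since $\binom ps\ge(p/s)^s$, a greedy selection yields at least $\{p/(8es)\}^{s/2}$ of these vectors at mutual distance at least $\sqrt s$. Their images are $\sqrt{\lambda s}$-separated and lie in a ball of radius $\sqrt s$ in $\mathbb R^n$. Comparing volumes gives $\{p/(8es)\}^{s/2}\le(1+2/\sqrt\lambda)^n$. Since (C2) forces $n\ge2s$, the claim follows.
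\end{proof}

\begin{lemma}\label{count}
Let $K\ge2$, $0<\delta<1$ and $\eta^2=\delta\lambda^3/(64K^2)$. Let $\mathcal T_j$ be the family of sets $T\subset S^c$ of size $j$ for which some $h\ne0$ supported in $S\cup T$ satisfies $\|Wh\|\le\eta\|h\|$. Then $\mathcal T_j$ is empty for $j\le(1+\lambda)s$, and
\[
|\mathcal T_j|\le\exp\{(j-s+\delta s)L+3s+Ks\log(6/\eta)\}\qquad(s<j\le Ks).
\]
\end{lemma}
\begin{proof}
The first claim follows from Lemma \ref{design}(a). For each $T\in\mathcal T_j$, fix such an $h$ with $\|h\|=1$. Let $T_1$ index its $s$ largest entries in modulus on $T$, and put $T_2=T\setminus T_1$. Since $2\eta^2\le\lambda/2$, Lemma \ref{design}(b) gives
\begin{equation}\label{large}
h_i^2\ge\lambda^2/(4K^2s)\qquad(i\in T_1).
\end{equation}

The vector $Wh_{S\cup T_2}$ lies in the image under $W$ of the unit ball on the $j$ coordinates $S\cup T_2$. This image is an ellipsoid whose semi-axes satisfy $\sum_{i\le j}\mu_i^2\le j$, by (C1). For each $T_2$, fix a maximal $\eta$-separated subset of the ellipsoid. The balls of radius $\eta/2$ around its points are disjoint and lie in the ellipsoid with semi-axes $2\mu_i+\eta$. By the arithmetic-geometric mean inequality, the subset has at most $\prod_{i\le j}(2+4\mu_i/\eta)\le(6/\eta)^j$ points. Label $T$ by $T_2$ and by a point of this subset within distance $\eta$ of $Wh_{S\cup T_2}$. By \eqref{binom}, there are at most $e^{(j-s)L+s}(6/\eta)^{Ks}$ labels.

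Suppose that $T$ and $T'$ have the same label, with vectors $h$ and $h'$. The vector $f=h_{T_1}-h'_{T_1'}$ is $2s$-sparse and $\|Wf\|\le4\eta$. Hence $\|f\|^2\le16\eta^2/\lambda$, and \eqref{large} gives $|T_1'\setminus T_1|\le\delta s$. By \eqref{binom}, each label is therefore shared by at most $2^se^{\delta sL+s}$ sets.
\end{proof}

We next couple the continuous prior with a sparse one. Put $\tilde\theta=\theta/\bar\rho$ and round each coordinate at random to a neighbouring integer:
\[
\Pi(\zeta_i=m\mid\theta,\rho,a)=(1-|\tilde\theta_i-m|)_+,\qquad m\in\mathbb Z.
\]
Given the parameters, the $\zeta_i$ are independent of each other and of $y$, and $\zeta_i$ has mean $\tilde\theta_i$. The event
\[
\mathcal R=\big\{\|W(\zeta-\tilde\theta)\|^2+\|\zeta-\tilde\theta\|_1\le24\|\zeta\|_0+192\big\}
\]
satisfies
\begin{equation}\label{half}
\Pi(\mathcal R\mid\theta,\rho,a,y)\ge1/2.
\end{equation}
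To see this, let $\mu=\sum_i(|\tilde\theta_i|\wedge1)$. The left side in the definition of $\mathcal R$ has conditional mean at most $3\mu$, so it is at most $12\mu$ with probability at least $3/4$. The count $\|\zeta\|_0$ has mean $\mu$ and variance at most $\mu$. By Chebyshev's inequality, $\mu\le2\|\zeta\|_0+16$ with probability at least $3/4$.

Given $(a,\rho)$, the variable $\tilde\theta_i$ has the law of $(\rho\wedge1)\vartheta$. Because $xG(x)$ is nonincreasing on $[1,\infty)$, both bounds in Proposition \ref{prop}(2) also hold for this law. Consequently the $\zeta_i$ are independent given $(a,\rho)$, and
\begin{equation}\label{pmf}
\Pi(\zeta_i\ne0\mid a,\rho)\le Ba,\qquad\Pi(\zeta_i=m\mid a,\rho)\le2^\kappa BaG(m)\quad(m\ne0).
\end{equation}

Call a pair $(T,k)$ \emph{admissible} if $T\subset S^c$ and $k\wedge s\le|T|\le k\le p$. Let $F(T,k)$ be the event that $\zeta$ has at most $k$ nonzero entries outside $S$, and that its entries on $T$ are nonzero and at least as large in modulus as all its other entries outside $S$.

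\begin{lemma}\label{tube}
Let $(T,k)$ be admissible, $j=|T|$ and $r\ge0$, and let $\gamma$ be supported in $S$. Then
\[
\Pi\big(F(T,k),\ \|W(\zeta-\gamma)\|\le r\mid a,\rho\big)\le\Big\{CB\Big(1+\frac r{\sqrt s}+\frac ks\Big)\Big\}^{(\kappa+2)s}(2Ba)^j\,\bG(\gamma).
\]
\end{lemma}
\begin{proof}
Take $\zeta$ in this event and put $h=\zeta-\gamma$. Let $T_1\subset T$ index its $j\wedge s$ largest entries in modulus outside $S$, and let $t$ be as in Lemma \ref{design}(b). If $j<s$, then $k=j$ and $t=0$. In all cases, therefore, $\prod_{i\in T_1}G(\zeta_i)\le G(t)^s$. Applying \eqref{key}, the arithmetic-geometric mean inequality and Lemma \ref{design}(b) in turn gives
\begin{equation}\label{cancel}
\prod_{i\in S\cup T_1}G(\zeta_i)\le\Big(1+\frac{\|h\|}{\sqrt s\,(t\vee1)}\Big)^{\kappa s}\bG(\gamma)\le\Big\{C\Big(1+\frac r{\sqrt s}+\frac ks\Big)\Big\}^{\kappa s}\bG(\gamma).
\end{equation}

Fix one of the at most $2^j$ choices of $T_1$, and condition on the entries of $\zeta$ outside $S\cup T_1$. By (C2), the values of $\zeta_{S\cup T_1}$ compatible with the event form a set of diameter at most $2r/\sqrt\lambda$. The number of points of $\mathbb Z^{2s}$ of norm at most $R$ is bounded by the volume $\pi^s(R+\sqrt s)^{2s}/s!$. Thus there are at most $\{C(1+r/\sqrt s)\}^{2s}$ compatible values.

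By \eqref{pmf} and $a\le1$, each compatible value has probability at most $4^{\kappa s}B^s(Ba)^{|T_1|}$ times the right side of \eqref{cancel}. Finally, the entries on $T\setminus T_1$ are all nonzero with probability at most $(Ba)^{j-|T_1|}$. Multiplying these bounds proves the lemma.
\end{proof}

We turn to the likelihood. Let $P_J$ be the projection onto the span of the columns indexed by $J$. Let $\mathcal E$ be the set of $z\in\mathbb R^n$ such that
\[
\big|\|z\|-\sqrt n\big|\le3\sqrt{sL}\qquad\text{and}\qquad\|P_{S\cup T}z\|\le5\sqrt{\psi(|T|\vee s)}\quad\text{for all }T\subset S^c.
\]
Gaussian concentration gives
\begin{equation}\label{gauss}
\Prob\big(\big|\|\varepsilon\|-\sqrt n\big|\ge1+t\big)\le2e^{-t^2/2},\qquad\Prob\big(\|P_J\varepsilon\|\ge\sqrt{|J|}+t\big)\le e^{-t^2/2}.
\end{equation}
Since $|S\cup T|\le2\psi(|T|\vee s)$, a union bound yields
\begin{equation}\label{noise}
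\Prob(\varepsilon\notin\mathcal E)\le2e^{-2sL}+\sum_ke^{\psi(k)-6\psi(k\vee s)}\le4e^{-2sL}.
\end{equation}
With $\Delta=W(\theta-\theta_0)$, the likelihood ratio against the truth is
\[
\Lambda=\rho^{-n}\exp\{\|\varepsilon\|^2(1-\rho^{-2})/2\}\,\exp\{(\varepsilon^T\Delta-\|\Delta\|^2/2)/\rho^2\}.
\]
Put $q_n=1$ if the variance is known and $q_n=n^{-1/2}$ otherwise. In the latter case the prior density of $\rho$ is bounded above by a constant, and is bounded below by a positive constant on $[1,2]$.

\begin{lemma}\label{evidence}
If $\varepsilon\in\mathcal E$ and $K_0$ is large, then $\int\Lambda\,d\Pi\ge q_ne^{-AsL-Cs\ell}\,\bG(\theta_0)$.
\end{lemma}
\begin{proof}
Restrict $a$ to the interval in \eqref{hyper}. There $Ba\le CBe^{-uL}s/p\le s/p$ for large $K_0$. Restrict $\rho$ to $[1,1+n^{-1/2}]$, which has prior mass at least $q_n/C$. With $t=\log\rho\le n^{-1/2}$, we have $t-t^2\le(1-\rho^{-2})/2\le t$ and $\|\varepsilon\|^2\ge n-6\sqrt{nsL}$. The product of the first two factors of $\Lambda$ is therefore at least $\exp(-1-6\sqrt{sL})$.

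Fix such $a$ and $\rho$. Let $\Pi'$ be the product law under which $\theta_i-\theta_{0i}$ is uniform on $[-1,1]$ for $i\in S$, and $\theta_i$ follows its prior conditioned on $|\theta_i|\le\rho$ for $i\notin S$. By Proposition \ref{prop} and \eqref{key},
\[
\Pi(\,\cdot\mid a,\rho)\ge\{a/(CB)\}^s\,\bG(\theta_0)\,(1-s/p)^p\,\Pi'\ge e^{-AsL-Cs\ell}\,\bG(\theta_0)\,\Pi'.
\]
Under $\Pi'$, the vector $\Delta$ has mean zero and $\E\|\Delta\|^2\le s+8pBa\le9s$. By Jensen's inequality, the last factor of $\Lambda$ has $\Pi'$-integral at least $e^{-9s/2}$. Integrating over $a$ and $\rho$ completes the proof.
\end{proof}

From now on, let
\[
h=\zeta-\theta_0/\bar\rho,\qquad r=\|Wh\|,\qquad\nu=\sqrt n\,|\rho-1|/\bar\rho,
\]
and write $\mathsf P(F)=\E_0\{1_{\mathcal E}(\varepsilon)\,\Pi(F\cap\mathcal R\mid y)\}$. If the variance is unknown, then
\begin{equation}\label{nlarge}
sL\le Cn,\qquad n\ge4(\kappa s+2).
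\end{equation}
The first inequality is assumed for (P1) and is Lemma \ref{design}(c) for (P2). The second follows from the first for large $K_0$.

\begin{lemma}\label{master}
Let $(T,k)$ be admissible, $j=|T|$, $\Psi=\psi(k\vee s)$ and $x\ge0$. Then
\begin{equation}\label{mastereq}
\mathsf P\big(F(T,k),\ r+\nu\ge x\big)\le e^{Cs\ell}(\Psi/s)^{Cs}(CB)^j\,e^{-A\{\psi(j)-sL\}}\,e^{-(x-63\sqrt\Psi)_+^2/72}.
\end{equation}
If the variance is unknown, there is a constant $C_1\ge1$ such that, for $R\ge C_1$, adding the condition $\rho\ge R$ multiplies this bound by $(C_1/R)^{n/4}$.
\end{lemma}
\begin{proof}
For fixed parameters, a change of measure gives
\[
Q:=\E_0\{1_{\mathcal E}(\varepsilon)\Lambda\}=\Prob(\Delta+\rho\varepsilon\in\mathcal E).
\]
By Lemma \ref{evidence} and Fubini's theorem, it suffices to bound the prior integral of $Q$ over the event in question, intersected with $\mathcal R$.

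On $F(T,k)\cap\mathcal R$ we have $\|\zeta\|_0\le2\Psi$, so $\|\Delta/\bar\rho-Wh\|\le16\sqrt\Psi$. Suppose that $\Delta+\rho\varepsilon\in\mathcal E$, and let $v=Wh/r$, with $v=0$ if $r=0$. The two conditions that define $\mathcal E$ give
\[
r\le21\sqrt\Psi+|v^T\varepsilon|,\qquad\nu\le r+19\sqrt\Psi+\big|\|\varepsilon\|-\sqrt n\big|.
\]
Hence $r+\nu\le61\sqrt\Psi+2|v^T\varepsilon|+|\|\varepsilon\|-\sqrt n|$. By \eqref{gauss} and the normal tail bound,
\begin{equation}\label{Q1}
Q\le4\exp\{-(r+\nu-62\sqrt\Psi)_+^2/18\}.
\end{equation}

Suppose that the variance is unknown. By \eqref{nlarge}, $\mathcal E$ lies in a ball of radius $C\sqrt n$. The density of $\Delta+\rho\varepsilon$ is at most $(2\pi\rho^2)^{-n/2}$, so $Q\le\{1\wedge(C_1/\rho)\}^n$ for some $C_1\ge1$. Write $Q=Q^{1/2}Q^{1/4}Q^{1/4}$, and use \eqref{Q1} for the first factor and this bound for the other two. With \eqref{nlarge}, we obtain
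\begin{equation}\label{Q2}
Q\le2\exp\{-(r+\nu-62\sqrt\Psi)_+^2/36\}\,(C_1/\bar\rho)^{\kappa s+2}\,\{1\wedge(C_1/\rho)\}^{n/4}.
\end{equation}
The last factor accounts for the final assertion of the lemma, and we now bound it by one.

For fixed $(a,\rho)$, split the event into the shells $m-1\le r<m$, $m\ge1$. Apply Lemma \ref{tube} to each shell with $\gamma=\theta_0/\bar\rho$, and note that $\bG(\gamma)\le\bar\rho^{\kappa s}\bG(\theta_0)$. Define
\[
f(t)=1\{t\ge x\}\Big(1+\frac t{\sqrt s}+\frac ks\Big)^{(\kappa+2)s}e^{-w(t)^2/36},\qquad w(t)=(t-63\sqrt\Psi)_+.
\]
By \eqref{Q2} and \eqref{hyper}, the prior integral of $Q$ is at most
\[
e^{Cs\ell}(CB)^je^{-A\psi(j)}\,\bG(\theta_0)\,I,\qquad I=\int_0^\infty\sum_{m\ge1}f(m+\nu)\,\bar\rho^{-2}\,d\rho.
\]
On each of $(0,1)$ and $(1,\infty)$ we have $\bar\rho^{-2}d\rho=n^{-1/2}|d\nu|$. Thus $I\le2q_n\int_0^\infty tf(t)\,dt$. If the variance is known, then $\rho=1$ and $\nu=0$, and \eqref{Q1} alone gives the same bound on the prior integral with $I=\sum_{m\ge1}f(m)$.

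To estimate $I$, note that $\Psi\ge k\vee s$, so that, with $w=w(t)$,
\[
1+\frac t{\sqrt s}+\frac ks\le65\,\frac\Psi s\Big(1+\frac w{\sqrt s}\Big),\qquad\Big(1+\frac w{\sqrt s}\Big)^{(\kappa+2)s}\le e^{Cs+w^2/144}.
\]
It follows that $f(t)\le(C\Psi/s)^{Cs}e^{-w(x)^2/72}e^{-w(t)^2/144}$. The integral of $te^{-w(t)^2/144}$ over $t>0$ and its sum over the positive integers are both at most $C\Psi\le C(2\Psi/s)^s$. In both cases, therefore,
\[
I\le q_n(C\Psi/s)^{Cs}e^{-w(x)^2/72}.
\]
On dividing by the bound of Lemma \ref{evidence}, the factors $q_n$ and $\bG(\theta_0)$ cancel, and \eqref{mastereq} follows.
\end{proof}

We can now finish the proof of Theorem \ref{main}. Let $T_\zeta=\{i\notin S:\zeta_i\ne0\}$. We exclude three events.

\medskip\noindent\emph{Step 1: large models.}
Let $K\ge2$ be an integer. If $|T_\zeta|\ge Ks$, then $F(T,p)$ occurs for some $T$ of size $Ks$. There are at most $e^{\psi(Ks)}$ such sets. Apply \eqref{mastereq} with $x=0$, and use $\psi(p)/s\le e^{2L}$, $\ell\le L$, $A\ge1+u$ and \eqref{psi}. This gives
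\[
\mathsf P(|T_\zeta|\ge Ks)\le\exp\{C_2sL-uKsL+Ks\log(CKB)\},
\]
where $C$ and $C_2$ do not depend on $K$. Fix $K=\lceil(C_2+2)/u\rceil$. For large $K_0$, the bound is at most $e^{-sL}$. From here on, constants may depend on $K$.

\medskip\noindent\emph{Step 2: poor fit.}
If $|T_\zeta|<Ks$, then $F(T,|T|)$ occurs with $T=T_\zeta$, and the corresponding $\Psi$ is at most $KsL$. Summing \eqref{mastereq} over these sets, with $\binom pj\le e^{\psi(j)}$, gives
\[
\mathsf P(|T_\zeta|<Ks,\ r+\nu\ge x)\le\exp\{C_3sL-(x-63\sqrt{KsL})_+^2/72\}.
\]
This is at most $e^{-sL}$ for $x=M_1\sqrt{sL}$ and a large constant $M_1$. If the variance is unknown, we obtain in the same way
\[
\mathsf P(|T_\zeta|<Ks,\ \rho\ge M_2)\le e^{C_3sL}(C_1/M_2)^{n/4}\le e^{-sL}
\]
for a large constant $M_2\ge2$, by \eqref{nlarge}. If the variance is known, this event is empty for $M_2=2$.

\medskip\noindent\emph{Step 3: ill-conditioned models.}
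Apply Lemma \ref{count} with $\delta=u\lambda/2$, and let $\mathcal T=\bigcup_{j<Ks}\mathcal T_j$. Only sizes $j>(1+\lambda)s$ contribute. For $T\in\mathcal T_j$, we have $\Psi/s\le KL$, so \eqref{mastereq} and \eqref{psi} give
\[
\mathsf P(T_\zeta=T)\le\exp\{Cs\ell-A(j-s)L\}.
\]
Therefore, for large $K_0$,
\begin{align*}
\mathsf P(T_\zeta\in\mathcal T)&\le\sum_{(1+\lambda)s<j<Ks}\exp\{Cs\ell+\delta sL-u(j-s)L\}\\
&\le Ks\,e^{Cs\ell-u\lambda sL/2}\le e^{-u\lambda sL/4}.
\end{align*}

\medskip\noindent\emph{Conclusion.}
Suppose that $\mathcal R$ occurs and that none of the events in Steps 1--3 does. Then $r+\nu\le M_1\sqrt{sL}$ and $\bar\rho\le M_2$. The vector $h$ is supported in $S\cup T_\zeta$, where $|T_\zeta|<Ks$ and $T_\zeta\notin\mathcal T$. Hence
\[
\|h\|\le r/\eta,\qquad\|h\|_1\le\sqrt{(K+1)s}\,\|h\|.
\]
By the definition of $\mathcal R$, we also have $\|W(\tilde\theta-\zeta)\|^2\le Cs$ and $\|\tilde\theta-\zeta\|^2\le\|\tilde\theta-\zeta\|_1\le Cs$. Since
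\[
\theta-\theta_0=\bar\rho\,(h+\tilde\theta-\zeta),\qquad|\rho-1|=\bar\rho\,\nu/\sqrt n,
\]
it follows that $\mathcal L(\beta,\sigma)\le M\sigma_0\epsilon_n$ for a constant $M$. By \eqref{half} and \eqref{noise},
\[
\E_0\Pi(\mathcal L>M\sigma_0\epsilon_n\mid y)\le4e^{-2sL}+2\big(3e^{-sL}+e^{-u\lambda sL/4}\big)\le e^{-u\lambda sL/8}
\]
for large $K_0$. No constant depends on $\beta_0$, so \eqref{claim} holds.\qed

\begin{proof}[Proof of Theorem \ref{sharp}]
Keep the notation $W$, $\theta$ and $\Delta$, and let $S=\{1,\dots,s\}$. We fix $n$, $p$, $s$, $D$ and the prior, and let a signal size $m$ tend to infinity. In each part we compare the set $\mathcal B$ in the statement with a cube $\mathcal B^*=\{\|\theta-\theta^*\|_\infty\le1\}$. On both sets, $\|\Delta\|$ will be bounded uniformly in $m$. For fixed $\varepsilon$, the likelihood ratio on these sets is then bounded away from zero and infinity. By dominated convergence, it suffices to show that $\Pi(\mathcal B)/\Pi(\mathcal B^*)\to0$.

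(1) Let $v$ be the indicator vector of $\{1,\dots,2s-1\}$. For $m\ge4D$, put
\[
W=I-\Big(1-\frac{4D}m\Big)\frac{vv^T}{\|v\|^2},\qquad\theta_0=mv_S,\qquad\theta^*=\theta_0-mv.
\]
The conditions on the design follow from $I-vv^T/\|v\|^2\preceq W^TW\preceq I$. Moreover, $\|W(\theta^*-\theta_0)\|=4D\|v\|$. The vector $\theta^*$ has $s-1$ entries equal to $-m$ and no other nonzero entries. By Proposition \ref{prop}, $\Pi(\mathcal B^*)\ge cG(m)^{s-1}$ with $c>0$ independent of $m$.

On $\mathcal B=\{\|\Delta\|\le D\}$, write $\theta-\theta_0=tv+h'$ with $h'\perp v$. Then $|t|\le m/4$ and $\|h'\|\le D\le m/4$, so $\theta_i\ge m/2$ for all $i\in S$. Given $\theta_{S^c}$, the vector $\theta_S$ ranges over a set of diameter at most $2\sqrt3D$, because $1-s/(2s-1)\ge1/3$. Proposition \ref{prop} now gives $\Pi(\mathcal B)=O(G(m)^s)$. The ratio is $O(G(m))$, which tends to zero.

(2) Let $v$ equal $3$ on $S$, $1$ on the next $2s$ indices, and zero elsewhere. Put
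\[
W=I-vv^T/\|v\|^2,\qquad\theta_0=mv_S,\qquad\theta^*=\theta_0-mv.
\]
Then $W\theta^*=W\theta_0$ and (C1) holds. Condition (C2) holds with $\lambda_0=1/11$, since $\|v\|^2=11s$ and $\|v_\xi\|^2\le10s$ for $|\xi|\le2s$.

For $N=1$, the mixing variance of $\vartheta$ has law $\mathcal G(a,\alpha^2/2)$ with $\alpha^2=2\phi/n$. Thus $\E e^{t\vartheta}=(1-t^2/\alpha^2)^{-a}\le(1-t^2/\alpha^2)^{-1}$ for $|t|<\alpha$. On $\mathcal B=\{\|\theta-\theta_0\|\le\sqrt nD\}$, the $s$ entries on $S$ are at least $3m-\sqrt nD$. Markov's inequality gives $\Pi(\mathcal B)\le e^{-(3+o(1))\alpha sm}$.

Restricting the mixing variance to $[|x|/\alpha,|x|/\alpha+1]$ gives $g_a(x)\ge e^{-(\alpha+o(1))|x|}$ as $|x|\to\infty$, uniformly for $a$ in compact subsets of $(0,1]$. The vector $\theta^*$ has $2s$ entries equal to $-m$ and no other nonzero entries. Hence $\Pi(\mathcal B^*)\ge e^{-(2+o(1))\alpha sm}$, and the ratio tends to zero.
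\end{proof}

\begin{thebibliography}{99}
\bibitem[Abo Khamis et al.(2014)]{AGNR} Abo Khamis, M., A. C. Gilbert, H. Q. Ngo, and A. Rudra (2014). Sparse approximation, list decoding, and uncertainty principles. arXiv:1404.5190.
\bibitem[Alhamzawi and Mohammad(2022)]{AM} Alhamzawi, A. and G. S. Mohammad (2022). Statistical inference with normal-compound gamma priors in regression models. arXiv:2212.13144.
\bibitem[Bai and Ghosh(2021)]{BG} Bai, R. and M. Ghosh (2021). On the beta prime prior for scale parameters in high-dimensional Bayesian regression models. \emph{Statist. Sinica} 31, 843--865.
\bibitem[Cand\`es and Davenport(2013)]{CD} Cand\`es, E. J. and M. A. Davenport (2013). How well can we estimate a sparse vector? \emph{Appl. Comput. Harmon. Anal.} 34, 317--323.
\bibitem[Carvalho et al.(2010)]{CPS} Carvalho, C. M., N. G. Polson, and J. G. Scott (2010). The horseshoe estimator for sparse signals. \emph{Biometrika} 97, 465--480.
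\bibitem[Castillo et al.(2015)]{CSV} Castillo, I., J. Schmidt-Hieber, and A. van der Vaart (2015). Bayesian linear regression with sparse priors. \emph{Ann. Statist.} 43, 1986--2018.
\bibitem[Foucart and Lai(2009)]{FL} Foucart, S. and M.-J. Lai (2009). Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$. \emph{Appl. Comput. Harmon. Anal.} 26, 395--407.
\bibitem[Gao et al.(2020)]{GVZ} Gao, C., A. W. van der Vaart, and H. H. Zhou (2020). A general framework for Bayes structured linear models. \emph{Ann. Statist.} 48, 2848--2878.
\bibitem[Jeong(2025)]{Jeong} Jeong, S. (2025). $L_2$-norm posterior contraction in Gaussian models with unknown variance. arXiv:2506.00401.
\bibitem[Jiang and Sun(2019)]{JS} Jiang, B. and Q. Sun (2019). Bayesian high-dimensional linear regression with generic spike-and-slab priors. arXiv:1912.08993.
\bibitem[Oliveira(2016)]{Oli} Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} 166, 1175--1194.
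\bibitem[Pr\'ekopa(1973)]{Pre} Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.
\bibitem[Song(2020)]{Song} Song, Q. (2020). Bayesian shrinkage towards sharp minimaxity. \emph{Electron. J. Stat.} 14, 2714--2741.
\bibitem[Song and Liang(2023)]{SL} Song, Q. and F. Liang (2023). Nearly optimal Bayesian shrinkage for high-dimensional regression. \emph{Sci. China Math.} 66, 409--442.
\bibitem[van der Pas et al.(2014)]{PKV} van der Pas, S. L., B. J. K. Kleijn, and A. W. van der Vaart (2014). The horseshoe estimator: posterior concentration around nearly black vectors. \emph{Electron. J. Stat.} 8, 2585--2618.
\bibitem[Wakayama(2026)]{Wak} Wakayama, T. (2026). Oracle risk and inference on the error variance under adaptive Bayesian shrinkage. arXiv:2612.38493.
\bibitem[Zhang and Zhang(2012)]{ZZ} Zhang, C.-H. and T. Zhang (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. \emph{Statist. Sci.} 27, 576--593.
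\end{thebibliography}

\end{document}
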